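\documentclass[a4paper,10pt]{article}

\usepackage{a4wide,amsthm,amsmath,amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Histogram Proof of Consistency for the Discrepancy Principle in Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Mildenberger's theorem that kernel density estimators with bandwidths chosen by the discrepancy principle are almost surely $L_1$-consistent. The proof uses one auxiliary histogram. Its fullest cell bounds the selected bandwidth from below, and its total error bounds the stochastic error of the kernel estimator. This replaces both the law of the iterated logarithm and the general consistency theorem for data-dependent bandwidths. The argument also works under weaker assumptions: the kernel may take negative values, and thresholds $cn^{-1/2}$ are admissible for every square-integrable density.
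\end{abstract}

\section{Introduction}

We consider the \emph{discrepancy principle}, which smooths the empirical distribution function until it has moved by a prescribed distance. Our aim is an elementary proof that the resulting density estimate is consistent.

Let $X_1,X_2,\dots$ be iid with law $P$, distribution function $F$ and Lebesgue density $f$. Write $P_n$ and $F_n$ for the empirical measure and the empirical distribution function of the first $n$ observations. Throughout, $K$ is a \emph{kernel of order} $\ell\geq1$. This means that $u^jK(u)$ is integrable for $0\leq j\leq\ell$ and that the moments $k_j:=\int u^jK(u)du$ satisfy $k_0=1$, $k_j=0$ for $0<j<\ell$, and $k_\ell\neq0$. For $h>0$ put $K_h(u):=K(u/h)/h$. The kernel estimators of $f$ and $F$ are
\begin{align*}
\hat f_h(x):=\int K_h(x-y)P_n(dy),\qquad
\hat F_n^h(x):=(F_n\ast K_h)(x)=\int F_n(x-hu)K(u)du.
\end{align*}
Given positive \emph{thresholds} $s(n)\to0$, the discrepancy principle selects a solution $h=h_n$ of
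\begin{align}
d(F_n,\hat F_n^h)=s(n),\label{dp}
\end{align}
where $d$ is the Kolmogorov distance or a Kuiper distance.

The principle goes back to \citet{Morozov}. For density estimation, thresholds of order $n^{-1/2}$ have been proposed by \citet{Davies}, \citet[Ch.~7]{Vapnik} and \citet{HW}, and the threshold $0.35n^{-2/5}$ by \citet{ELR}. The general consistency theorem is due to \citet[Theorems 2.1 and 2.2, Corollary 2.1]{M}. He assumes that, for some $0<\alpha\leq1$,
\begin{align}
F\text{ is H\"older continuous with exponent }\alpha,\qquad n^\alpha s(n)\to\infty,\qquad \sqrt{\frac{\log\log n}{n}}=o(s(n)).\label{old}
\end{align}
He concludes that almost surely $h_n\to0$, $nh_n\to\infty$ and, if $K\geq0$, $\|\hat f_{h_n}-f\|_1\to0$.

His proof, the only one we know of, imports a substantial result for each of these three limits. The first uses tightness and a convergence theorem for Fourier transforms of signed measures. The second uses the law of the iterated logarithm for $\|F_n-F\|_\infty$. The third is obtained by quoting the consistency theorem for data-dependent bandwidths of \citet[Ch.~6, Theorem 1]{DG}; see also \citet{DP}. We use none of these. Apart from basic measure theory, we need only the Glivenko--Cantelli theorem and the inequality of \citet{Hoeffding}: for a fixed Borel set $A$ and $\varepsilon>0$,
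\begin{align}
\Pr\bigl(P(A)-P_n(A)>\varepsilon\bigr)\leq e^{-2n\varepsilon^2}.\label{hoeff}
\end{align}

The idea is to choose a deterministic grid whose cells are much wider than $1/n$ but have mass much smaller than $s(n)$. Smoothing over a bounded number of cells cannot move $F_n$ by $s(n)$, so $h_n$ must span many cells. At such a bandwidth the estimator essentially depends on the cell frequencies only, and these are accurate because the cells are wide.

The individual devices have precedents. \citet{Devroye} reduces the $L_1$ error of a kernel estimator with deterministic bandwidth to a multinomial deviation. Rounding the data to a grid is familiar from binned kernel estimators \citep{HallWand}. The two parts of Lemma \ref{hist} are the usual bound for the fullest urn in an occupancy problem and the usual union bound for histograms, cf.\ \citet{LN}. Much finer results on the increments of $F_n$ are due to \citet{Stute}. Our contribution is the observation that (\ref{dp}) itself forces $h_n$ above the scale of such a grid, so that one histogram serves for both of the harder limits.

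Section 2 contains the complete proof. In Section 3 we look at the thresholds that it covers beyond (\ref{old}), and Section 4 concludes.

\section{Consistency and existence}

The Kolmogorov distance of $G$ and $H$ is $\|G-H\|_\infty$. Their Kuiper distance of order $k$ is the supremum of $\sum_{i=1}^k|(G-H)(b_i)-(G-H)(a_i)|$ over $a_1\leq b_1\leq\dots\leq a_k\leq b_k$. For distribution functions of finite signed measures, either choice of $d$ is a metric with
$$\|G-H\|_\infty\leq d(G,H)\leq c_d\|G-H\|_\infty,$$
where $c_d=1$ or $c_d=2k$, respectively. Nothing else about $d$ will be used. Below, $(h_n)$ is any sequence that solves (\ref{dp}) for all large $n$. The exceptional null sets do not depend on the choice of solutions.

We begin with the limit $h_n\to0$, for which $F$ need not have a density. The opening triangle inequality and the closing Fourier argument are those of \citet{M}, who credits the latter to \citet{Yamato}. By passing to the limit before taking Fourier transforms, we avoid any convergence theory for signed measures.

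\begin{theorem}\label{zero}
If $F$ is continuous and $s(n)\to0$, then almost surely $d(F,\hat F_n^{h_n})\to0$ and $h_n\to0$.
\end{theorem}

\begin{proof}
By the Glivenko--Cantelli theorem we may fix a realization with $\|F_n-F\|_\infty\to0$. Then $d(F,\hat F_n^{h_n})\leq c_d\|F_n-F\|_\infty+s(n)\to0$, and hence
$$\|F-F\ast K_{h_n}\|_\infty\leq\|F-\hat F_n^{h_n}\|_\infty+\|K\|_1\|F_n-F\|_\infty\to0.$$
Suppose that $h_n\to h\in(0,\infty]$ along a subsequence, and apply dominated convergence to $\int F(x-h_nu)K(u)du$. If $h=\infty$, we get $F(x)=\int_{-\infty}^0K(u)du$ for all $x$, but $F$ is not constant. If $h<\infty$, we get $F=F\ast K_h$. The characteristic function $\varphi$ of $P$ then satisfies $\varphi(t)=\varphi(t)\psi(ht)$, where $\psi(t):=\int e^{itu}K(u)du$. As $\varphi\neq0$ near $0$, we have $\psi=1$ near $0$. This contradicts $\psi^{(\ell)}(0)=i^\ell k_\ell\neq0$.
\end{proof}

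We now introduce the histogram. For a cell width $\delta>0$ let $I_j:=(j\delta,(j+1)\delta]$, $j\in\mathbb Z$, and
$$M_n:=\max_jP_n(I_j),\qquad S_n:=\sum_j|P_n(I_j)-P(I_j)|.$$
We also need two moduli of continuity. For $t\geq0$ and $g\in L_1(\mathbb R)$ let
$$\omega(t):=\sup_x\bigl(F(x+t)-F(x)\bigr),\qquad \tau_g(t):=\sup_{|v|\leq t}\|g(\cdot-v)-g\|_1.$$
Clearly $\tau_g\leq2\|g\|_1$. Since translation is continuous in $L_1$, we have $\tau_g(t)\to0$ as $t\to0$.

The first lemma bounds the discrepancy in terms of $M_n$ and the stochastic error in terms of $S_n$. It holds for every sample and every $h$, so a data-dependent bandwidth may be inserted.

\begin{lemma}\label{det}
For all $h,\delta>0$ we have
\begin{enumerate}
\item $\|F_n-\hat F_n^h\|_\infty\leq M_n\left(2\|K\|_1+\frac h\delta\int|uK(u)|du\right)$ and
\item $\|\hat f_h-f\ast K_h\|_1\leq\|K\|_1S_n+2\tau_K(\delta/h)$.
\end{enumerate}
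\end{lemma}

\begin{proof}
1. An interval of length $t$ meets at most $2+t/\delta$ cells. Since $\int K=1$, it follows that
$$|F_n(x)-\hat F_n^h(x)|\leq\int|F_n(x)-F_n(x-hu)|\,|K(u)|du\leq M_n\int\Bigl(2+\frac{h|u|}\delta\Bigr)|K(u)|du.$$
2. For $y\in I_j$ we have $\|K_h(\cdot-y)-K_h(\cdot-j\delta)\|_1\leq\tau_K(\delta/h)$. Integration with respect to a probability measure $Q$ gives
$$\Bigl\|\int K_h(\cdot-y)Q(dy)-\sum_jQ(I_j)K_h(\cdot-j\delta)\Bigr\|_1\leq\tau_K(\delta/h).$$
The integral is $\hat f_h$ for $Q=P_n$ and $f\ast K_h$ for $Q=P$. The two corresponding sums differ by at most $\|K\|_1S_n$ in $L_1$.
\end{proof}

The second lemma controls $M_n$ and $S_n$. It involves neither the kernel nor the bandwidth.

\begin{lemma}\label{hist}
Let the cell widths $\delta=\delta_n$ be deterministic with $n\delta_n\to\infty$. Then almost surely
\begin{enumerate}
\item $M_n=O\bigl(\omega(\delta_n)+(\log n)/n\bigr)$ and
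\item $S_n\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Put $p:=\omega(\delta_n)$ and $r:=\lceil e^2np+3\log n\rceil$. Any $r+1$ given observations share a cell with probability $\sum_jP(I_j)^{r+1}\leq p^r$. Using $r!\geq(r/e)^r$, we obtain
$$\Pr(nM_n>r)\leq\binom n{r+1}p^r\leq n\Bigl(\frac{enp}r\Bigr)^r\leq ne^{-r}\leq n^{-2}.$$
By the Borel--Cantelli lemma, almost surely $M_n\leq r/n$ for all large $n$.

2. Given $\varepsilon>0$, choose $R$ with $P([-R,R])\geq1-\varepsilon$. The number $N_n$ of cells that meet $[-R,R]$ is at most $2+2R/\delta_n=o(n)$. The differences $P(I_j)-P_n(I_j)$, $j\in\mathbb Z$, sum to zero, so
$$S_n=2\sum_j\bigl(P(I_j)-P_n(I_j)\bigr)^+\leq2\varepsilon+2\max_A\bigl(P(A)-P_n(A)\bigr),$$
where $A$ ranges over the $2^{N_n}$ unions of those $N_n$ cells. By (\ref{hoeff}), the maximum exceeds $\varepsilon$ with probability at most $2^{N_n}e^{-2n\varepsilon^2}$, which is summable. Hence $\limsup S_n\leq4\varepsilon$ almost surely. Now let $\varepsilon\to0$ along a sequence.
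\end{proof}

We can now prove the consistency theorem under the assumption
\begin{align}
\omega(1/n)+\frac{\log n}n=o(s(n)).\label{new}
\end{align}
This follows from (\ref{old}), because then $\omega(1/n)=O(n^{-\alpha})=o(s(n))$ and $(\log n)/n=o(n^{-1/2})=o(s(n))$. The next theorem therefore contains Mildenberger's.

\begin{theorem}\label{main}
Let $K$ be a kernel of order $\ell\geq1$, not necessarily nonnegative, and let $f$ be a density. If $s(n)\to0$ and (\ref{new}) holds, then almost surely
$$h_n\to0,\qquad nh_n\to\infty\qquad\text{and}\qquad\|\hat f_{h_n}-f\|_1\to0.$$
\end{theorem}

\begin{proof}
The first limit is Theorem \ref{zero}. Let $m_n:=\lceil(s(n)/\omega(1/n))^{1/2}\rceil$ and $\delta_n:=m_n/n$. By (\ref{new}),
$$n\delta_n\to\infty\qquad\text{and}\qquad\omega(\delta_n)\leq m_n\,\omega(1/n)=o(s(n)).$$
Lemma \ref{hist} and (\ref{new}) thus give $M_n=o(s(n))$ and $S_n\to0$ almost surely. By (\ref{dp}) and the first part of Lemma \ref{det},
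$$2\|K\|_1+\frac{h_n}{\delta_n}\int|uK(u)|du\geq\frac{s(n)}{c_dM_n}\to\infty.$$
Hence $h_n/\delta_n\to\infty$, and in particular $nh_n\to\infty$. The second part of Lemma \ref{det} and the identity $f\ast K_h-f=\int(f(\cdot-hu)-f)K(u)du$ now yield
$$\|\hat f_{h_n}-f\|_1\leq\|K\|_1S_n+2\tau_K(\delta_n/h_n)+\int\tau_f(h_n|u|)\,|K(u)|du.$$
All three terms tend to $0$, the last by dominated convergence.
\end{proof}

This completes the proof of consistency. The same estimates show that there is a bandwidth to select.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, almost surely (\ref{dp}) has a solution for all large $n$.
\end{corollary}

\begin{proof}
Let $D_n(h):=d(F_n,\hat F_n^h)$. This function is continuous on $(0,\infty)$, because $|D_n(h)-D_n(h')|\leq c_d\|K_h-K_{h'}\|_1$ and dilation is continuous in $L_1$. With $\delta_n$ as above, almost surely $D_n(\delta_n)=O(M_n)=o(s(n))$. By the Glivenko--Cantelli theorem, almost surely $\liminf D_n(1)\geq\|F-F\ast K\|_\infty$, which is positive by the Fourier argument in the proof of Theorem \ref{zero}. So $D_n(\delta_n)<s(n)<D_n(1)$ for large $n$, and the intermediate value theorem applies.
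\end{proof}

\section{Admissible thresholds}

The last condition in (\ref{old}) excludes the thresholds $cn^{-1/2}$ of goodness-of-fit tests at a fixed level, however smooth $f$ may be. It enters the original proof because $F_n$ and $\hat F_n^h$ are compared by way of $F$. Lemma \ref{det} compares them directly, and these thresholds become admissible.

\begin{corollary}\label{lp}
Let $f\in L_p(\mathbb R)$ with $1<p<\infty$. If $s(n)\to0$ and $s(n)\geq cn^{-(p-1)/p}$ for some $c>0$, then the conclusions of Theorem \ref{main} hold. In particular, they hold for $s(n)=cn^{-1/2}$ and every density $f\in L_2(\mathbb R)$.
\end{corollary}

\begin{proof}
By H\"older's inequality and the absolute continuity of the integral of $f^p$,
$$\omega(t)\leq t^{(p-1)/p}\sup_x\Bigl(\int_x^{x+t}f(y)^pdy\Bigr)^{1/p}=o(t^{(p-1)/p})\qquad(t\to0).$$
Since also $(\log n)/n=o(n^{-(p-1)/p})$, condition (\ref{new}) is satisfied.
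\end{proof}

Thus all seven versions of the discrepancy principle simulated by \citet[Sec.~4]{M} are almost surely $L_1$-consistent for square-integrable densities. Five of them use $s(n)=cn^{-1/2}$ and do not satisfy (\ref{old}).

The peaked densities of \citet[Example 2.1]{M} show that the requirement $\omega(1/n)=o(s(n))$ cannot be relaxed in general.

\begin{example}
Let $F(x)=x^\beta$ on $[0,1]$ with $0<\beta<1$, and let $K(u)=\frac34(1-u^2)^+$. Here $\omega(1/n)=n^{-\beta}$, so (\ref{new}) is equivalent to $n^\beta s(n)\to\infty$. We show that this is also necessary for $nh_n\to\infty$.

Almost surely $F_n(0)=0$, and therefore
$$s(n)\geq\hat F_n^{h_n}(0)\geq F_n(h_n/2)\int_{-1}^{-1/2}K(u)du=\tfrac5{32}F_n(h_n/2).$$
For $L\in\mathbb N$ and $n\geq L$, the variable $B:=nF_n(L/n)$ is binomial with mean $\mu=L^\beta n^{1-\beta}$. Chernoff's bound $\Pr(B\leq\mu/2)\leq e^{-\mu/8}$ is summable in $n$, so almost surely $n^\beta F_n(L/n)>L^\beta/2$ for all large $n$. If $nh_n\to\infty$ with positive probability, it follows that $\liminf n^\beta s(n)\geq5L^\beta/64$ for every $L$, that is, $n^\beta s(n)\to\infty$.
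\end{example}

\section{Conclusions}

Once the bandwidth is known to tend to zero, consistency of the discrepancy principle follows from two facts about one histogram: no cell carries an empirical mass comparable to the threshold, and the cell frequencies converge in total variation. Each takes a single union bound, and the passage to the kernel estimator is deterministic. The H\"older condition matters only through the largest mass of an interval of length $1/n$, and the sign of the kernel plays no role. We have not reconsidered the inconsistency theorem or the bandwidth rates of \citet{M}, and our results say nothing about which admissible threshold is best in finite samples.

\end{document}
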